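\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\adj}{\operatorname{adj}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Support profiles of regular full-capacity\\ Pareto spectra of order four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Pareto eigenvalue of a real square matrix $A$ is a number $\lambda$ such that $0\le x\perp Ax-\lambda x\ge0$ for some $x\ne0$. Adly classified the distributions, among their supports, of the nine Pareto eigenvalues of a full-capacity matrix of order three. He later proved that the capacity in order four is $23$. We classify the aggregate support profiles of the matrices of order four with $23$ regular Pareto eigenvalues. Each value of such a matrix has a single producing support, and the numbers of values on supports of sizes $1,2,3,4$ form one of sixteen explicit quadruples. All sixteen occur on nonempty open sets. The proof combines a fixed point index identity for each sign pattern with a sign analysis of almost principal minors. No machine computation is used.
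\end{abstract}

\section{Introduction}

The Pareto eigenvalues of $A=(a_{ij})\in\R^{n\times n}$ are the real numbers $\lambda$ for which
$$
x\ge0,\qquad Ax-\lambda x\ge0,\qquad \langle x,Ax-\lambda x\rangle=0
$$
has a nonzero solution. Their largest possible number is the \emph{Pareto capacity} $c_n$, and a matrix attaining it is \emph{full-capacity}. By Seeger's criterion \cite[Theorem~4.1]{Seeger}, $\lambda$ is a Pareto eigenvalue exactly when some nonempty index set $J$ \emph{produces} it, meaning that
\begin{equation}\label{eq:prod}
A_Jx=\lambda x,\qquad x>0,\qquad A_{J^c,J}\,x\ge0
\end{equation}
for some $x$. We then call $(J,\lambda)$ a \emph{production}, and the entries of $A_{J^c,J}x$ its \emph{slacks}. The production is \emph{regular} if $\lambda$ is a simple eigenvalue of $A_J$ and all slacks are positive. A Pareto eigenvalue is regular if it has a regular production \cite{BS20}. Let $P_k$ count the productions with $|J|=k$, and put $N(A)=\sum_kP_k$. The vector $(P_1,\dots,P_n)$ is the \emph{aggregate profile}. Such counts go back to the spectral histograms of Pinto da Costa and Seeger \cite{PS}.

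Baillon and Seeger \cite{BS21} proved that $c_3=9$. Adly \cite{A3} showed that the full-capacity aggregate profiles of order three are $(1,5,3)$, $(2,4,3)$ and $(2,5,2)$, and asked which profiles occur in higher order. In \cite{A4} he proved that $c_4=23$, the lower bound being given by a matrix of Qi reported in \cite{AS}. That proof rules out the profiles of total $25$. To our knowledge, the profiles of total $23$ have not been determined. We determine them in the regular case.

\begin{theorem}\label{thm:main}
Let $A\in\R^{4\times4}$ have $23$ distinct regular Pareto eigenvalues. Then each of them has exactly one producing support, and $(P_1,P_2,P_3,P_4)$ is one of the following sixteen quadruples:
$$
\begin{array}{c|llll}
\toprule
P_1=1&(1,8,10,4)&(1,8,11,3)&(1,9,9,4)&(1,9,10,3)\\
\midrule
P_1=2&(2,6,11,4)&(2,7,10,4)&(2,7,11,3)&(2,8,9,4)\\
     &(2,8,10,3)&(2,9,8,4)&(2,9,9,3)\\
\midrule
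P_1=3&(3,7,9,4)&(3,7,10,3)&(3,8,8,4)&(3,8,9,3)\\
     &(3,9,7,4)\\
\bottomrule
\end{array}
$$
Conversely, each quadruple is the profile of all matrices in some nonempty open set of matrices with $23$ distinct regular Pareto eigenvalues.
\end{theorem}

All productions are regular for a dense set of matrices. The table therefore lists exactly the profiles that occur on an open set of full-capacity matrices of order four. Unlike the order-three theorem of \cite{A3}, our theorem assumes regularity, and it concerns aggregate profiles only.

We borrow the fixed point formulation and the Lefschetz--Hopf sum from \cite[Section~3]{A4}, which builds on an equation of Adly and Rammal \cite{AR}. There the sum is used modulo two. We compute the signs of the local indices and apply the sum to every conjugate of $A$ by a diagonal sign matrix. This also constrains the principal eigenvalues that are \emph{not} produced. The bounds $N\le23$ and $P_2\le9$, and the count used below for $P_1=3$, appear in \cite{A4}. We obtain them again because we need the structure of the extremal matrices.

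Section~\ref{sec:cuts} sets up the index identity and the sign rules. Section~\ref{sec:small} studies pairs and triples, and Section~\ref{sec:cap} reduces the problem to generic matrices. Section~\ref{sec:class} proves that the list is complete, and Section~\ref{sec:real} realizes every entry.

\section{Supports, cuts, and regularity}\label{sec:cuts}

We omit braces and union signs, so that $Si$ means $S\cup\{i\}$. Put $\chi_J(t)=\det(tI-A_J)$ and $\chi_\varnothing=1$, and let $\chi$ be the characteristic polynomial of $A$. We write $u\sim v$ when $uv>0$.

Following Kielstra \cite{K}, call $A$ \emph{principally simple} if the real zeros of each $\chi_J$ are simple and no two of these polynomials share a real zero. Such matrices form an open dense set \cite[Proposition~2.6]{A4}. A regular production persists on the same support under small perturbations of $A$, with continuously varying eigenvalue and eigenvector; see \cite[Proposition~3]{BS20} and \cite[Proposition~2.7]{A4}.

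In Sections~\ref{sec:cuts} and~\ref{sec:small}, $A$ is principally simple. A \emph{root} is a real zero $t$ of some $\chi_J$, and $J$ is its support. Number the roots on $J$ increasingly, starting from one. Odd roots have \emph{weight} $1$, and even roots have weight $-1$.

Given an eigenvector $x$ of $A_J$ for $t$, define $z\in\R^n$ by
$$
z_J=x,\qquad z_{J^c}=A_{J^c,J}\,x .
$$
If $z_i$ were zero, $t$ would also be a root on $J\setminus i$ or on $Ji$. Hence $z$ has no zero entry. We say that $t$ \emph{separates} $i$ and $j$ if $z_iz_j<0$. The signs of $z$ split the indices into an unordered pair of sets, the \emph{cut} of $t$. There are $2^{n-1}$ possible cuts, and $[i]$ denotes the one that isolates $i$. A root is produced exactly when its cut is trivial, and the production is then regular. The other roots are called \emph{defects}. Passing to a principal submatrix that contains $J$ restricts the cut.

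Let $E(A)$ be the number of produced even roots. Our first lemma balances the weights.

\begin{lemma}\label{lem:index}
The roots with any prescribed cut have total weight $1$. In particular,
\begin{equation}\label{eq:NE}
N(A)=2E(A)+1.
\end{equation}
Moreover, if $i\ne j$ lie outside $S$, the roots on $S,Si,Sj,Sij$ that separate $i$ and $j$ have total weight $1$.
\end{lemma}

\begin{proof}
For large $s$, consider
$$
F(x)=\frac{((sI-A)x)_+}{\mathbf 1^\top((sI-A)x)_+}
$$
on a small convex neighborhood of the standard simplex in the hyperplane $\mathbf 1^\top x=1$. It takes values in the simplex, so its fixed point indices sum to $1$. Its fixed points are the normalized Pareto eigenvectors \cite[Proposition~3.1]{A4}.

Near the fixed point of a production $(J,\lambda)$, the positive part retains exactly the coordinates in $J$, so $F$ is smooth. Its derivative has the eigenvalues $(s-\mu)/(s-\lambda)$, where $\mu$ runs over the other eigenvalues of $A_J$, together with zeros. The index is therefore the sign of $\prod_\mu(\mu-\lambda)$, which is the weight of $\lambda$. This proves the first assertion for the trivial cut, and \eqref{eq:NE} follows. Conjugation by a diagonal sign matrix $\Sigma$ preserves every $\chi_J$ and replaces $z$ by $\Sigma z$. This gives the other cuts.

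Finally, $2^{|S|}$ cuts of the set $Sij$ separate $i$ and $j$. The roots of $A_{Sij}$ separating them thus have total weight $2^{|S|}$. Group these roots by $J\setminus\{i,j\}$ and use induction on $|S|$.
\end{proof}

We refer to the four supports $S,Si,Sj,Sij$ as the \emph{square} $(ij\,|\,S)$. If they carry no even defect, exactly one root on them separates $i$ and $j$.

Separation can be read from the polynomials
$$
q_{ij}^S(t)=a_{ij}\chi_S(t)+A_{i,S}\adj(tI-A_S)A_{S,j}.
$$
This polynomial has degree $|S|$ and leading coefficient $a_{ij}$. The Schur complement of $tI-A_S$ in $tI-A_{Sij}$ is
$$
\frac1{\chi_S}\begin{pmatrix}\chi_{Si}&-q^S_{ij}\\-q^S_{ji}&\chi_{Sj}\end{pmatrix},
$$
which gives the Desnanot--Jacobi identity
\begin{equation}\label{eq:DJ}
\chi_S\chi_{Sij}=\chi_{Si}\chi_{Sj}-q^S_{ij}q^S_{ji}.
\end{equation}

\begin{lemma}\label{lem:sign}
At a root on $J$ that does not separate $i$ and $j$, we have
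$$
\begin{array}{ll}
q^S_{ij}\sim-\chi_{Sj}&\text{if }J=S,\\[2pt]
q^S_{ij}\sim\chi_S\ \text{ and }\ q^S_{ji}\sim-\chi_{Sij}&\text{if }J=Sj,\\[2pt]
q^S_{ij}\sim\chi_{Si}&\text{if }J=Sij.
\end{array}
$$
At a root that separates $i$ and $j$, these signs are reversed.
\end{lemma}

\begin{proof}
For $J=S$, write $\adj(tI-A_S)=xy^\top$ and put $\eta=y^\top A_{S,j}$. Then $q^S_{ij}=z_i\eta$ and $\chi_{Sj}=-z_j\eta\ne0$. In the other cases, elimination of $x_S$ gives $\chi_Sz_i=q^S_{ij}z_j$ and $\chi_{Si}z_i=q^S_{ij}z_j$, respectively. The relation for $q^S_{ji}$ follows from \eqref{eq:DJ}.
\end{proof}

\section{Rich pairs and order-three restrictions}\label{sec:small}

Draw an \emph{arc} $j\to i$ whenever $i\ne j$ and $a_{ij}<0$. The producing singletons are the sinks of this digraph. When $A_{ij}$ has real eigenvalues, call them $\theta_{ij}<\gamma_{ij}$. The pair $ij$ is \emph{good} if it produces $\gamma_{ij}$, and \emph{rich} if it produces both roots.

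An eigenvector of $A_{ij}$ for $t$ satisfies
$$
x_i/x_j=(t-a_{jj})/a_{ji}=a_{ij}/(t-a_{ii}).
$$
This yields the following facts.
\begin{itemize}
\item If $ij$ carries no arc, both diagonal entries lie in $(\theta_{ij},\gamma_{ij})$, and only $\gamma_{ij}$ has a positive eigenvector.
\item If $ij$ carries two arcs, it is not good.
\item If $j\to i$ is its only arc, any real roots lie strictly between the diagonal entries. Both have positive eigenvectors if $a_{jj}<a_{ii}$, and neither does otherwise.
\end{itemize}
Thus an arc on a good pair increases the diagonal entry. If $ij$ is good, no index receives arcs from both $i$ and $j$.

A good arc $j\to i$ that is not rich \emph{fails} in some row $k$, meaning that the positive eigenvector for $\theta_{ij}$ has negative slack there. The ratio $x_i/x_j$ is smaller at $\theta_{ij}$ than at $\gamma_{ij}$. Hence
\begin{equation}\label{eq:fail}
\text{a good arc $j\to i$ can fail in row $k$ only if $j\to k$.}
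\end{equation}

Two elementary facts on a triple $T$ will be needed. If $T$ carries no arc, only its largest root has a positive eigenvector, by the Perron--Frobenius theorem. If no arc of $T$ enters $i$, every root on $T$ with a positive eigenvector exceeds $a_{ii}$. By taking the trace, as in \cite[Lemma~4.13]{A4}, we get:
\begin{equation}\label{eq:trace}
\parbox{0.8\textwidth}{if $A_T$ has three positive eigenvectors, an arc of $T$ enters the index with the largest diagonal entry.}
\end{equation}
Eigenvectors are always counted up to scaling.

Call $T$ \emph{complete} if $N(A_T)=9$. By \eqref{eq:NE}, this means that its three pairs are good in $A_T$ and that it has a second root with a positive eigenvector. The next lemma refines the order-three classification of \cite{A3} for principally simple matrices.

\begin{lemma}\label{lem:triple}
In a complete triple $T$, an arc enters the index with the largest diagonal entry. The indices can be named $r,i,j$ so that $r\to i$ is rich in $A_T$, the pair $ij$ carries no arc, and one of the following holds:
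\begin{itemize}
\item[\rm(B)] $r\to j$ is also rich in $A_T$;
\item[\rm(V)] $r\to j$ fails in row $i$;
\item[\rm(P)] $j\to r$;
\item[\rm(S)] there is no other arc.
\end{itemize}
In case {\rm(B)}, $A_T$ has exactly two positive eigenvectors. In the other cases it has three, and its eigenvalues $\nu_1<\nu_2<\nu_3$ satisfy
\begin{equation}\label{eq:order}
\theta_{rj}<\nu_1<\nu_2<\theta_{ri}<\gamma_{ri}<\nu_3 .
\end{equation}
In these three cases $\theta_{ij}$ does not separate $r$ and $i$. In case {\rm(S)} we also have $\gamma_{rj}<\nu_1$.
\end{lemma}

We call $T$ \emph{balanced} in case (B). Otherwise we call it \emph{tilted}, with \emph{center} $r$ and \emph{head} $i$.

\begin{proof}
There is at least one arc, each index receives at most one, and arcs increase the diagonal entry. The digraph is therefore a single arc, a path of length two, or two arcs with a common origin. In the first two cases all arcs are rich in $A_T$ by \eqref{eq:fail}. The singletons and pairs then produce six values, leaving three for $T$. In the last case they produce $5+d$ values, where $d$ is the number of rich arcs, so $d\ge1$. This gives the four cases and the numbers of positive eigenvectors. The first assertion follows from \eqref{eq:trace} in the tilted cases and is clear in case (B).

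Let $T$ be tilted. In $A_T$, the only defect on the square $(rj\,|\,i)$ is $\theta_{ij}$. It therefore separates $r$ and $j$. It also separates $i$ and $j$, so it does not separate $r$ and $i$.

The affine functions $q=q^r_{ij}$ and $q'=q^r_{ji}$ are increasing. By Lemma~\ref{lem:sign},
$$
q\sim\chi_{ri},\quad q'\sim\chi_{rj}\quad\text{at each }\nu_m;
\qquad
q\sim-\chi_T,\quad q'>0\quad\text{at }\theta_{ri},\gamma_{ri}.
$$
If $q(\theta_{ri})<0$, then $\chi_T(\theta_{ri})>0$, so $\nu_1<\theta_{ri}$ and $q(\nu_1)>0$. This is impossible for an increasing function. Hence $q(\theta_{ri})>0$. It follows that no $\nu_m$ lies in $[\theta_{ri},\gamma_{ri}]$, that $q(\nu_1)>0$, and that $\chi_T(\theta_{ri})<0$.

Next, $q(\theta_{rj})<0$. In cases (V) and (P) this follows from Lemma~\ref{lem:sign}. In case (S) it follows from $q(t)=a_{ij}(t-a_{rr})+a_{ir}a_{rj}$. Thus $\theta_{rj}<\nu_1$.

To obtain \eqref{eq:order}, it remains to exclude $\nu_1>\gamma_{ri}$. In that event $q'(\nu_1)>0$, so $\nu_1>\gamma_{rj}$ as well. By \eqref{eq:DJ}, each $\nu_m$ solves
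$$
\frac{t-\theta_{ri}}{q(t)}\cdot\frac{t-\gamma_{ri}}{q'(t)}\cdot\chi_{rj}(t)=1.
$$
All three factors are positive and increasing for $t>\max(\gamma_{ri},\gamma_{rj})$, so there is at most one solution there. This is a contradiction.

In case (S), no arc enters $r$, so $\nu_1>a_{rr}$. Then $q'(\nu_1)=a_{ji}(\nu_1-a_{rr})+a_{jr}a_{ri}>0$, and $\nu_1>\gamma_{rj}$.
\end{proof}

The next two lemmas take a fourth row into account.

\begin{lemma}\label{lem:convex}
Let $rij$ be tilted, with center $r$ and head $i$. Suppose that $ij$ is good, that $\nu_2$ is produced, and that $r\to i$ fails in a further row $k$. Then $\theta_{ij}$ separates $r$ and $k$.
\end{lemma}

\begin{proof}
Normalize the eigenvectors for $\nu_2$ and $\theta_{ri}$ by $x_r=1$. Let $u>0$ and $v=(v_i,0)$ be their coordinates in $ij$. If $\sigma>0$ is the slack of $\theta_{ri}$ in row $j$, then
$$
(A_{ij}-\nu_2I)(v-u)=(\theta_{ri}-\nu_2)v+\sigma e_j>0 .
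$$
Write $v-u=\alpha p+\beta p'$, where $p$ is an eigenvector for $\theta_{ij}$ with $p_i>0>p_j$, and $p'>0$ is an eigenvector for $\gamma_{ij}$. Apply a positive left eigenvector for $\gamma_{ij}$ to the displayed inequality. Since $\gamma_{ij}>a_{ii}>\nu_2$, we get $\beta>0$. Coordinate $j$ then gives $\alpha>0$.

By hypothesis, the row $(a_{ki},a_{kj})$ is negative on $v-u$ and positive on $p'$. It is therefore negative on $p$. Row $r$ is positive on $p$ by Lemma~\ref{lem:triple}.
\end{proof}

\begin{lemma}\label{lem:out}
Suppose that $r$ is not a sink and that all arcs leaving $r$ are good. Suppose also that every triple containing two of them has a second root with a positive eigenvector. Then some arc leaving $r$ is rich.
\end{lemma}

\begin{proof}
Choose $r\to i$ with $\theta_{ri}$ largest. If it fails in row $k$, then $r\to k$. Since $ri$ and $rk$ are good, the pair $ik$ carries no arc. Row $r$ is positive on $ik$, so $rik$ is complete. It is of type (V) with head $k$, and \eqref{eq:order} gives $\theta_{ri}<\theta_{rk}$, a contradiction.
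\end{proof}

\section{The order-four capacity}\label{sec:cap}

From now on $A$ has order four. It has at most twelve even roots: one on each pair, one on each triple, and two on the full support. The bound in the next lemma is due to Adly \cite{A4}.

\begin{lemma}\label{lem:23}
If $A$ is principally simple, then $E(A)\le11$ and $N(A)\le23$.
\end{lemma}

\begin{proof}
Suppose that all six pairs are good. The index with the largest diagonal entry receives at most one arc, and this arc lies in only two of the three triples containing that index. By Lemma~\ref{lem:triple}, some triple is not complete. Thus $E(A)\le11$ in all cases, and \eqref{eq:NE} applies.
\end{proof}

This bound lets us pass from regular matrices to principally simple ones.

\begin{proposition}\label{prop:reg}
If $A$ has $23$ regular productions, then it has no other production, and all nearby matrices have the same profile as $A$.
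\end{proposition}

\begin{proof}
Suppose that $(J,\lambda)$ is a further production, with unit eigenvector $x$. Add $\varepsilon(I-xx^\top)$ to $A_J$, and add $\varepsilon$ to each entry of $A_{J^c,J}$. The eigenpair $(\lambda,x)$ is preserved, the remaining eigenvalues of $A_J$ move by $\varepsilon$, and all its slacks become positive. For small $\varepsilon>0$ we obtain $24$ regular productions. They persist at a nearby principally simple matrix, contrary to Lemma~\ref{lem:23}.

The $23$ regular productions persist near $A$, and the same argument applies to every nearby matrix.
\end{proof}

\section{Classification of aggregate profiles}\label{sec:class}

Throughout this section, $A$ is principally simple and $N(A)=23$, so $E(A)=11$.

\subsection{All pairs are good}

\begin{proposition}\label{prop:good}
If all six pairs are good, then
$$
1\le P_1\le3,\qquad 10-P_1\le P_2\le9,\qquad P_3\le10,\qquad P_4\ge3 .
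$$
If moreover $P_1=3$, the profile is one of the five listed for $P_1=3$ in Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Arcs increase the diagonal entry, and each index receives at most one. Hence there is a sink, and there are at most three arcs. This gives $P_1\ge1$ and $P_2\le9$.

Some triple $T_0$ contains the index with the largest diagonal entry and no arc entering it. This triple is not complete, so $N(A_{T_0})=7$. It carries at most one arc, so its singletons and pairs produce six values in $A_{T_0}$. Thus $A_{T_0}$ has just one positive eigenvector. As $E(A)=11$, the other triples are complete. They carry arcs, so $P_1\le3$.

For each index $r$ that is not a sink, let $d_r$ count the rich arcs leaving $r$. Lemma~\ref{lem:out} gives $d_r\ge1$. Any two of these arcs span a balanced triple. Therefore
$$
P_1+P_2=10+\sum_r(d_r-1),\qquad P_3\le10-\sum_r\binom{d_r}2,
$$
and consequently
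$$
P_4\ge3+\tfrac12\sum_r(d_r-1)(d_r-2).
$$
If $P_1=3$, there is a single number $d_r=d\in\{1,2,3\}$. Then $P_2=6+d$ and $P_4\in\{3,4\}$, with $P_4=4$ when $d=3$.
\end{proof}

\subsection{One pair is not good}

For the rest of the section, suppose that $34$ is not good. The other eleven even roots then exist and are produced. In particular:
\begin{itemize}
\item every triple has three roots, and $A$ has four eigenvalues $\lambda_1<\dots<\lambda_4$;
\item $123$ and $124$ are complete, and $N(A_{134}),N(A_{234})\ge7$;
\item the only possible even defect is $\gamma_{34}$.
\end{itemize}
We first determine the possible arcs.

\begin{lemma}\label{lem:arcs}
We have $P_1\in\{1,2\}$ and $P_2\le9$.
\begin{itemize}
\item[\rm(i)] If $34$ carries no arc, then $P_2\ge9-P_1$, and one of $A_{134},A_{234}$ has only two positive eigenvectors.
\item[\rm(ii)] If $34$ carries an arc, the indices can be ordered so that $4\to3$, $3\to1$, $4\to1$, and $12$ carries no arc.
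\end{itemize}
\end{lemma}

\begin{proof}
(i) All arcs are good, so there is a sink. Lemma~\ref{lem:out} gives $P_2\ge5+(4-P_1)$. The root $\gamma_{34}$ has a negative slack in some row $a\in\{1,2\}$, so an arc enters $a$ from $3$ or $4$. In $T=a34$, each index therefore has at most one outgoing arc. If $T$ carries $m$ arcs, its singletons produce $3-m$ values in $A_T$. By \eqref{eq:fail}, its pairs produce $2+m$. Since $N(A_T)=7$, two values remain for $T$.

(ii) Assume that $4\to3$ and $a_{11}>a_{22}$. Since $14$ and $24$ are good, neither $1$ nor $2$ sends an arc to $3$. Lemma~\ref{lem:triple}, applied to $123$, gives $a_{11}>a_{33}$.

Suppose that $a_{44}>a_{11}$. In the complete triple $124$, one of $1,2$ sends an arc to $4$. As the pairs other than $34$ are good, $a_{43}>0$, and the other index $a\in\{1,2\}$ shares no arc with $4$. In $A_{a34}$, the supports $4$ and $34$ produce nothing, and $a4$ produces one value. The supports $a,3,a3$ produce at most three values together, by \eqref{eq:NE} for $A_{a3}$. So $A_{a34}$ has three positive eigenvectors, contrary to \eqref{eq:trace}. Hence $a_{11}$ is the largest diagonal entry, and $1$ is a sink.

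Suppose that $2\to1$. Since $23$ and $24$ are good, no arc of $134$ meets $1$. In $A_{134}$, the supports $1,13,14$ produce one value each. The supports inside $34$ produce $1+2e$ values, where $e=E(A_{34})$. Since $E(A_{134})=3+e$, the matrix $A_{134}$ has three positive eigenvectors. This again contradicts \eqref{eq:trace}. Thus $12$ carries no arc, and Lemma~\ref{lem:triple} gives $3\to1$ and $4\to1$.

In both cases there is a sink, and $34$ produces nothing. Three sinks would form a triple without arcs, whose second root could not be produced. Finally, $123$ and $124$ carry at most two arcs each, so $P_2\le5+4$.
\end{proof}

The case of a single sink requires an inequality for real spectra.

\begin{lemma}\label{lem:one}
In case {\rm(ii)}, if $P_1=1$, then $P_2\ge8$ and $P_3\le11$.
\end{lemma}

\begin{proof}
The only arc that can leave $2$ is $2\to4$. This arc is present, and it is rich by \eqref{eq:fail}. Since $23$ is good, $a_{43}>0$. The triple $124$ is of type (P), with center $4$ and head $1$. Some arc leaving $3$ is rich by Lemma~\ref{lem:out}. The pair $13$ is rich in $A_{134}$, and $N(A_{134})=7$.

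If $14$ is rich, then $P_2\ge8$ and $A_{134}$ has only two positive eigenvectors. If $123$ is balanced, then $13$, $23$ and $24$ are rich, and both conclusions hold again. We exclude the remaining possibility, in which $4\to1$ fails in row $3$ and $123$ is tilted. In that case $A_{134}$ has three positive eigenvectors.

By Lemmas~\ref{lem:triple} and~\ref{lem:convex}, $\theta_{12}$ separates $3$ from both $4$ and $1$. The center of $123$ is $3$, so its head must be $2$. Translate $A$ so that $a_{33}=0$, and put
$$
\alpha=a_{44},\quad\beta=a_{22},\quad\theta=\theta_{14},\quad k=\theta_{13},\quad m=\theta_{23},\quad w=-a_{34}a_{43}.
$$
The arcs and \eqref{eq:order} give $0<k<m<\beta/2$ and $\beta<\alpha<\theta$.

Every root on $134$ exceeds $\alpha$, because no arc of this triple enters $4$. At such a root,
$$
\chi_{14}\sim q^4_{13}=a_{13}(t-\alpha)+a_{14}a_{43}<0 .
$$
All three roots therefore exceed $\theta$. The trace gives $\gamma_{14}>2\theta$, and
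\begin{align*}
0<\chi_{134}'(\theta)&=\chi_{13}(\theta)+\chi_{34}(\theta)\\
&=(\theta-k)(\alpha+k-\gamma_{14})+\theta(\theta-\alpha)+w .
\end{align*}
It follows that
$$
w>(\theta-k)^2-k(\theta-\alpha)\ge(\alpha-k)^2>(\alpha-m)^2 .
$$
Since $a_{24}a_{42}<0$, the sum of the principal minors of order two of $A_{234}$ exceeds
$$
m(\beta-m)+(\alpha-m)^2+\alpha\beta>\alpha^2+\tfrac12\beta^2\ge\tfrac13(\alpha+\beta)^2 .
$$
This is impossible for a matrix with three real eigenvalues and trace $\alpha+\beta$.
\end{proof}

We know that $P_4\ge2$. The next lemma describes the case of equality.

\begin{lemma}\label{lem:two}
If $P_4=2$, then $P_3=12$, and the cuts of $\lambda_1,\lambda_3$ are $[1],[2]$ in some order.
\end{lemma}

\begin{proof}
For a pair $ij$, let $Q_{ij}$ be the square $(ij\,|\,S)$, where $S$ is the complement of $ij$. If $ij\ne12$, this square does not contain the support $34$. Exactly one root on it then separates $i$ and $j$.

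Two nontrivial cuts of a three-element set separate a common pair. So one of the defects $\lambda_1,\lambda_3$ has trivial restriction to $134$, and one has trivial restriction to $234$. Their cuts are therefore $[2]$ and $[1]$. They account for the squares $Q_{13},Q_{14},Q_{23},Q_{24}$.

By $Q_{23}$ and $Q_{24}$, a defect on $134$ must have cut $[1]$. Similarly, a defect on $234$ has cut $[2]$. Either would contribute to $Q_{12}$. That square already receives weight $2$ from $\lambda_1,\lambda_3$ and can lose at most $1$ through $\gamma_{34}$. So there is no defect on $134$ or $234$, and case (ii) of Lemma~\ref{lem:arcs} holds.

By $Q_{14}$ and $Q_{24}$, a defect on $123$ has cut $[3]$. Then $123$ is balanced, with $3\to1$ and $3\to2$. In $A_{123}$, the odd root $a_{33}$ also has cut $[3]$, and there is no even defect. This contradicts Lemma~\ref{lem:index}. The same argument applies to $124$.
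\end{proof}

\subsection{The triples cannot produce twelve values}

\begin{proposition}\label{prop:twelve}
We have $P_3\le11$, and hence $P_4\ge3$.
\end{proposition}

\begin{proof}
Suppose that all roots on triples are produced. By Lemmas~\ref{lem:arcs} and~\ref{lem:one}, the sinks are $1$ and $2$, and $34$ produces nothing. The triples $123$ and $124$ are of type (V) or (S), with centers $3$ and $4$. We now drop the normalizations $a_{11}>a_{22}$ and $4\to3$. Denote the increasingly ordered roots on $124$, $234$ and $134$ by $\nu_m$, $\mu_m$ and $\omega_m$.

\medskip\noindent\emph{Step 1: the heads.}
For $i\in\{1,2\}$, the square $(34\,|\,i)$ shows that
\begin{equation}\label{eq:one}
\text{exactly one of $\theta_{i3},\theta_{i4}$ separates $3$ and $4$.}
\end{equation}
Suppose that $123$ and $124$ have the same head $i$. By \eqref{eq:one}, one of $3\to i$, $4\to i$ fails in the row of the other center. Lemma~\ref{lem:convex} then says that $\theta_{12}$ separates $3$ and $4$. But by Lemma~\ref{lem:triple} it separates neither of them from $i$.

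We may thus assume that $124$ has head $1$ and $123$ has head $2$. Then $a_{14},a_{23}<0$ and
$$
\theta_{24}<\nu_1<\nu_2<\theta_{14}<\nu_3 .
$$
The situation is symmetric under the permutation $(12)(34)$. The square $(14\,|\,2)$ shows that $\theta_{24}$ separates $1$ and $4$, since $\theta_{12}$ does not.

At least one of $14,23$ is rich. Otherwise $4\to1$ fails in row $3$ and $3\to2$ fails in row $4$. Then $a_{34}<0$, and $\theta_{24}$ does not separate $3$ and $4$ by \eqref{eq:one}. This forces $a_{24}<0$, because an eigenvector with $x_2>0>x_4$ would have positive slack in row $3$. So the odd roots $a_{44}$ and $\theta_{23}$ both have cut $[4]$. Symmetrically, $a_{33}$ and $\theta_{14}$ both have cut $[3]$. Lemma~\ref{lem:index} would require two even defects, which is impossible.

Assume that $23$ is rich. By \eqref{eq:one}, $\theta_{24}$ separates $3$ and $4$. It therefore does not separate $1$ and $3$.

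\medskip\noindent\emph{Step 2: $\lambda_1<\nu_1$.}
Put $f=q^{24}_{31}$ and $g=q^{24}_{13}$. The quadratic $f$ is convex, since $a_{31}>0$. Lemma~\ref{lem:sign} gives
\begin{equation}\label{eq:fg}
\begin{array}{l|ll}
\text{at }\theta_{24},\gamma_{24}&f\sim-\chi_{124}&g\sim-\chi_{234}\\
\text{at }\nu_m&f\sim\chi_{24}&g\sim-\chi\\
\text{at }\mu_m&f\sim-\chi&g\sim\chi_{24}\\
\text{at }\lambda_m\text{ not separating }1,3&f\sim\chi_{234}&g\sim\chi_{124}.
\end{array}
\end{equation}
The last row is reversed if $\lambda_m$ separates $1$ and $3$. In particular $f(\theta_{24})>0$. By \eqref{eq:DJ},
\begin{equation}\label{eq:zero}
\chi_{24}\,\chi=\chi_{124}\,\chi_{234}\qquad\text{at every zero of }f .
\end{equation}
Call $124$ \emph{low} if $\nu_1<\gamma_{24}$, and \emph{high} otherwise. Define the same terms for $123$ by symmetry.

Suppose that $124$ is low. Then $f(\nu_1)<0$, so the smaller zero $r$ of $f$ lies in $(\theta_{24},\nu_1)$. We have $\chi<0$ at $\min(r,\mu_1)$, by \eqref{eq:zero} if $r<\mu_1$ and by \eqref{eq:fg} otherwise. Thus $\lambda_1<\min(r,\mu_1)$, and $f(\lambda_1)>0>\chi_{234}(\lambda_1)$. We conclude that
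\begin{equation}\label{eq:low}
\text{if $124$ is low, then $\lambda_1<\nu_1$ and $\lambda_1$ separates $1$ and $3$.}
\end{equation}

Suppose that $124$ is high. Then
$$
a_{22}+a_{44}<2\gamma_{24}<2\theta_{14}<a_{11}+a_{44},
$$
so $a_{22}<a_{11}$. By symmetry, $123$ cannot also be high. It is thus not of type (S), so $a_{13}<0$ and $g$ is concave. Moreover, \eqref{eq:fg} gives
\begin{equation}\label{eq:t0}
g(t_0)>0,\qquad t_0:=\min(\theta_{24},\mu_1).
\end{equation}

Assume that $\lambda_1>\nu_1$, so that $\chi>0$ on $(-\infty,\nu_1]$. Then $g(\nu_1)<0$, and $g<0$ on $[\nu_1,\infty)$ by \eqref{eq:t0}. Since $\chi_{24}>0$ on this interval, $\mu_3<\nu_1$. Hence $f$ is negative at $\mu_1$ and $\mu_3$, while $f(\nu_1)>0$. Its zeros satisfy $r<\mu_1$ and $\mu_3<r'<\nu_1$. Now \eqref{eq:zero} gives $\chi_{24}(r)>0>\chi_{24}(r')$. So $r<\theta_{24}<r'$, contradicting $f(\theta_{24})>0$. Thus $\lambda_1<\nu_1$ in both cases.

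\medskip\noindent\emph{Step 3: $14$ is rich.}
Otherwise $\theta_{14}$ separates $2$ and $3$. By the square $(23\,|\,14)$, no $\lambda_m$ does. The quadratic $h=q^{14}_{32}$ is convex, and Lemma~\ref{lem:sign} gives
$$
h(\nu_2)\sim\chi_{14}(\nu_2)>0,\qquad h(\theta_{14})\sim\chi_{124}(\theta_{14})<0 .
$$
So $h>0$ on $(-\infty,\nu_2]$. The same lemma gives $h\sim\chi_{134}$ at $\lambda_1$ and $h\sim-\chi$ at $\omega_1$. Therefore $h<0$ at $\min(\lambda_1,\omega_1)$. This point is smaller than $\nu_2$ by Step~2, a contradiction.

\medskip\noindent\emph{Step 4: the final contradiction.}
Both $14$ and $23$ are rich, so Step~2 and its symmetric version both apply. The roots $\theta_{12},\theta_{13},\theta_{24}$ are defects. Hence $P_2=7$ and $P_4=2$.

By symmetry, assume that $123$ is low. Then $\lambda_1$ separates $2$ and $4$. By Lemma~\ref{lem:two}, $\lambda_1$ has cut $[2]$ and $\lambda_3$ has cut $[1]$. By \eqref{eq:low}, $124$ is high. Thus $a_{22}<a_{11}$, $a_{13}<0$, and \eqref{eq:t0} holds. The arc $3\to1$ fails in row $4$ by \eqref{eq:one}, so $a_{43}<0$.

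We claim that $g(\gamma_{24})<0$. If not, concavity and \eqref{eq:t0} make $g$ positive at both $\theta_{24}$ and $\gamma_{24}$. Then $\chi_{234}$ is negative at both points. By Lemma~\ref{lem:sign}, the decreasing function
$$
q^4_{23}(t)=a_{23}(t-a_{44})+a_{24}a_{43}
$$
is positive at $\gamma_{24}$. This is false if $a_{24}>0$. If $a_{24}<0$, then $\theta_{24}$ has a positive eigenvector and separates $2$ and $3$. This gives $q^4_{23}(\theta_{24})<0$, again a contradiction.

Hence $g<0$ on $[\gamma_{24},\infty)$, and $\chi>0$ at every $\nu_m$. No $\nu_m$ lies in $[\lambda_3,\lambda_4]$, so $\chi_{124}$ has the same sign at $\lambda_3$ and $\lambda_4$. By \eqref{eq:fg}, $g$ has opposite signs there. Thus $\lambda_3<\gamma_{24}<\nu_1$, and therefore $\lambda_4<\nu_1$. In particular $\chi_{124}<0$ at every $\lambda_m$. This gives $g(\lambda_2)<0<g(\lambda_3)$. By concavity $g<0$ on $(-\infty,\lambda_2]$, so
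\begin{equation}\label{eq:mu}
\lambda_2<t_0\le\mu_1 .
\end{equation}

The concave quadratic $q^{14}_{23}$ is positive at $\lambda_1$ and negative at $\lambda_2$, by Lemma~\ref{lem:sign}. It is thus negative on $[\lambda_2,\infty)$. It has the sign of $-\chi_{134}$ at $\theta_{14}$, and the sign of $\chi_{14}$ at each $\omega_m$. Consequently $\chi_{134}>0$ on $[\lambda_2,\theta_{14}]$, an interval containing $\lambda_2,\lambda_3,\lambda_4$.

The quadratic $q^{34}_{12}$ therefore has signs $+,-,+$ at these three points, so it is positive on $[\lambda_4,\infty)$. Since $q^{34}_{12}\sim-\chi$ at each $\omega_m$, no $\omega_m$ exceeds $\lambda_4$. Hence $\omega_3<\lambda_2$. With \eqref{eq:mu} we obtain $\omega_3<\mu_1$. Comparing the traces of $A_{134}$ and $A_{234}$ gives $a_{11}<a_{22}$, which is a contradiction.

Thus $P_3\le11$, and Lemma~\ref{lem:two} gives $P_4\ge3$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
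Proposition~\ref{prop:reg} gives the uniqueness of the supports and allows us to assume that $A$ is principally simple. We have shown that
$$
1\le P_1\le3,\qquad P_2\le9,\qquad P_3\le11,\qquad P_4\in\{3,4\},
$$
and that $P_2\ge8$ when $P_1=1$. With total $23$, this leaves the four listed profiles for $P_1=1$ and the seven for $P_1=2$. If $P_1=3$, all pairs are good by Lemma~\ref{lem:arcs}, and Proposition~\ref{prop:good} applies.
\end{proof}

\section{Regular realizations}\label{sec:real}

Our examples are built from matrices of order three. Eigenvectors of principal submatrices are extended by zeros.

\subsection{Adding an index}

\begin{lemma}\label{lem:border}
Let $H\in\R^{3\times3}$ and $b,m\in\R^3$ with $b>0$. For all large $L$, the matrix
$$
A=\begin{pmatrix}H&b\\-Lm^\top&L\end{pmatrix}
$$
has the following distinct regular productions:
\begin{itemize}
\item[\rm(i)] one on each of the eight supports containing $4$;
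\item[\rm(ii)] one on $J$ for each regular production of $H$ on $J$ with $m^\top x<0$;
\item[\rm(iii)] one on $J4$ for each regular production of $H+bm^\top$ on $J$ with $m^\top x>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The limit of $A_{J4}/L$ has the simple eigenvalue $1$ with eigenvector $e_4$. So $A_{J4}$ has a simple eigenvalue $\lambda=L(1+o(1))$. With $x_4=1$, we have $x_J=(\lambda I-H_J)^{-1}b_J>0$, and the slacks tend to entries of $b$. This proves (i). In (ii), the new slack is $-Lm^\top x>0$.

For (iii), the last equation gives $x_4=\frac L{L-t}m^\top x$, and
$$
\chi_{J4}(t)=(t-L)\det\Bigl(tI-H_J-\tfrac L{L-t}\,b_Jm_J^\top\Bigr).
$$
A simple eigenvalue of $(H+bm^\top)_J$ therefore persists, together with its eigenvector and strict inequalities. These eigenvalues remain bounded, so they differ from those in (i).
\end{proof}

Fix $M\in\R^{3\times3}$ and $b,\ell\in\R^3$. For a nonempty $J$ and $t$ outside the spectrum of $M_J$, put
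$$
x_J(t)=(tI-M_J)^{-1}b_J,\qquad \rho_J(t)=\ell_J^\top x_J(t).
$$
A \emph{crossing} on $J$ is a simple real zero $t$ of $\rho_J$ such that
$$
x_J(t)>0,\qquad M_{J^c,J}\,x_J(t)+b_{J^c}>0 .
$$
Crossings persist under small changes of $b$. We consider three kinds of objects:
\begin{itemize}
\item[(a)] regular productions of $M$ with $\ell^\top x<0$;
\item[(b)] supports $J$ with $\ell_J^\top b_J>0$;
\item[(c)] crossings.
\end{itemize}

\begin{proposition}\label{prop:build}
Let $b>0$. On supports of size $k$, suppose that there are $g_k$ objects of kind {\rm(a)} and $h_k$ objects of kinds {\rm(b)} and {\rm(c)} together, with $\sum_k(g_k+h_k)=15$. Then both
$$
(1+g_1,\ 3+g_2+h_1,\ 3+g_3+h_2,\ 1+h_3)
$$
and the quadruple obtained by exchanging $g$ and $h$ occur on nonempty open sets of matrices with $23$ distinct regular Pareto eigenvalues.
\end{proposition}

\begin{proof}
Put $M_\kappa=M+\kappa b\ell^\top$, with $\kappa$ large. For a support of kind (b), the matrix $b\ell^\top$ has a regular production on $J$ with eigenvector $b_J$. It persists for $M_\kappa/\kappa$. For a crossing, use
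$$
\det(tI-(M_\kappa)_J)=\det(tI-M_J)\,(1-\kappa\rho_J(t)).
$$
This polynomial has a simple zero $t$ near the crossing. The eigenvector is $x_J(t)$, with $\kappa\rho_J(t)=1$, and its slacks are positive. So $M_\kappa$ has $h_k$ distinct regular productions on supports of size $k$ with $\ell^\top x>0$.

Apply Lemma~\ref{lem:border} to $(H,m)=(M,\kappa\ell)$ and to $(H,m)=(M_\kappa,-\kappa\ell)$. Each choice gives $23$ regular productions with the asserted counts. By Proposition~\ref{prop:reg}, nearby matrices have the same profile. The principally simple ones among them form a nonempty open set on which the $23$ values are distinct.
\end{proof}

The next two subsections supply the following nine pairs $(g,h)$. The resulting profiles include all sixteen quadruples of Theorem~\ref{thm:main}.
$$
\begin{array}{c|cc|cc}
\toprule
&g&h&\multicolumn{2}{c}{\text{profiles}}\\
\midrule
1&(0,5,3)&(1,4,2)&(1,9,10,3)&(2,7,10,4)\\
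2&(1,4,3)&(1,4,2)&(2,8,10,3)&(2,8,9,4)\\
3&(1,5,2)&(1,4,2)&(2,9,9,3)&(2,8,10,3)\\
4&(0,3,3)&(2,5,2)&(1,8,11,3)&(3,8,8,4)\\
5&(0,4,2)&(2,5,2)&(1,9,10,3)&(3,8,9,3)\\
6&(1,2,3)&(2,5,2)&(2,7,11,3)&(3,9,7,4)\\
7&(1,5,3)&(1,2,3)&(2,9,8,4)&(2,6,11,4)\\
8&(0,3,3)&(2,4,3)&(1,8,10,4)&(3,7,9,4)\\
9&(0,4,2)&(2,4,3)&(1,9,9,4)&(3,7,10,3)\\
\bottomrule
\end{array}
$$
Below, $\varepsilon>0$ is small, and $\delta>0$ is chosen small afterwards. Unless stated otherwise, crossings are verified at $\delta=0$.

\subsection{Rows 1 to 6}

By \cite[Section~6]{A3}, the matrices $A_{153}$, $A_{243}$, $A_{252}$, namely
$$
\begin{pmatrix}16&8&-11\\9&-16&5\\14&-1&-11\end{pmatrix},\qquad
\begin{pmatrix}0&10&-4\\10&9&-6\\4&2&-9\end{pmatrix},\qquad
\begin{pmatrix}9&27&-3\\27&81&-9\\3&9&1\end{pmatrix},
$$
have nine regular productions each. Their counts on $(1,2,3;12,13,23;123)$ are $(1,0,0;1,2,2;3)$, $(1,1,0;1,2,1;3)$ and $(1,1,0;1,2,2;2)$. The last matrix comes from a family of Seeger and Vicente-P\'erez \cite{SV}.

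For rows 1 to 3, let $M=(m_{ij})$ be these three matrices in turn. Note that $m_{21},m_{31}>0$. Take $\ell=(\varepsilon,-1,-1)$ and $b=(1,\delta,\delta)$. Every production except the one on $\{1\}$ is of kind (a), and the four supports containing $1$ are of kind (b). If $1\in J$ and $|J|\ge2$, expansion in $u=1/t$ gives
$$
t\rho_J(t)=\varepsilon-u\sum_{i\in J\setminus1}m_{i1}+O(\varepsilon u+u^2).
$$
The implicit function theorem yields a simple zero with $u>0$ of order $\varepsilon$. There $x_1=u+O(u^2)$ and $x_i=m_{i1}u^2+O(u^3)$ for $i\in J\setminus1$. For $k\notin J$, the slack is $m_{k1}u+O(u^2)$. So this zero is a crossing, and $h=(1,2,1)+(0,2,1)=(1,4,2)$.

For rows 4 to 6, choose $M$ and an index $r$ with $m_{ri}>0$ for $i\ne r$. Put $\ell_r=-1$ and $b_r=\delta$, and put $\ell_i=\varepsilon$ and $b_i=1$ for $i\ne r$. The regular productions whose support contains $r$ are of kind (a), and all supports except $\{r\}$ are of kind (b). If $r\in J$ and $|J|\ge2$, then
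$$
t\rho_J(t)=\varepsilon(|J|-1)-u\sum_{i\in J\setminus r}m_{ri}+O(\varepsilon u+u^2).
$$
Again there is a simple zero with small $u>0$. There $x_i=u+O(u^2)$ for $i\in J\setminus r$, $x_r=u^2\sum_{i\in J\setminus r}m_{ri}+O(u^3)$, and any slack is $1+O(u)$. Thus $h=(2,3,1)+(0,2,1)=(2,5,2)$.

The matrices $A_{243}$ and $A_{252}$, with $r=3$, give rows 4 and 5. For row 6, take $r=1$ and
$$
M=\begin{pmatrix}1&1&1\\2&0&2\\48&-46&12\end{pmatrix}.
$$
The supports $1$, $12$ and $13$ regularly produce their largest eigenvalues; on $12$ the eigenvector is $(1,1,0)$, with slack $2$. The full support produces $3,4,6$, with eigenvectors $(5,6,4)$, $(3,4,5)$, $(2,3,7)$. Hence $g=(1,2,3)$.

\subsection{Rows 7 to 9}

The last three rows use the single matrix
$$
M=\begin{pmatrix}0&1&1\\-2&3&5\\1236&-444&100\end{pmatrix},\qquad
\chi_M(t)=(t-4)(t-10)(t-89).
$$
Put $\xi=50+\sqrt{3736}\in(111,112)$. The table lists nine regular productions of $M$ and the sign of $\ell^\top x$ for the three vectors
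$$
\ell^{(7)}=(-23,7,-1),\qquad \ell^{(8)}=(-600,100,1),\qquad \ell^{(9)}=(1,-17,1).
$$
$$
\begin{array}{c|c|c|ccc}
\toprule
J&\lambda&x&\ell^{(7)}&\ell^{(8)}&\ell^{(9)}\\
\midrule
3&100&(0,0,1)&-&+&+\\
12&1,\ 2&(1,1,0),\ (1,2,0)&-&-&-\\
13&\xi&(1,0,\xi)&-&-&+\\
23&40,\ 63&(0,5,37),\ (0,1,12)&-&+&-\\
123&4,\ 10&(1,3,1),\ (1,4,6)&-&-&-\\
123&89&(91,443,7656)&-&-&+\\
\bottomrule
\end{array}
$$
This gives the three values of $g$. For $h$, we use the identity
$$
(tI-M)^{-1}e_2=-\frac{y(t)}{\chi_M(t)},\qquad
y(t)=(544-t,\ 1236+100t-t^2,\ 444t-1236).
$$
This vector is positive for $10<t<89$. Also, $y(10)$ and $y(89)$ are positive multiples of the corresponding eigenvectors in the table.

\emph{Row 7.} Take $\ell=\ell^{(7)}$ and $b=(\delta,1,\delta)$. The four supports containing $2$ are of kind (b). The quadratic $\ell^\top y(t)$ is negative at $10$ and $89$, and equals $156$ at $t=20$. There are thus two crossings on $123$, and $h=(1,2,3)$.

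\emph{Row 8.} Take $\ell=\ell^{(8)}$ and $b=(\delta^2,1,\delta)$. All supports except $\{1\}$ are of kind (b). The quadratic $\ell^\top y(t)$ is negative at $10$ and $89$, and positive at $50$. This gives two crossings on $123$. On $13$, as $\delta\to0$,
$$
\delta^{-1}x_{13}(t)\longrightarrow\frac{(1,t)}{t^2-100t-1236}.
$$
So there is a crossing near $t=600$, with slack tending to $1$. Thus $h=(2,4,3)$.

\emph{Row 9.} Take $\ell=\ell^{(9)}$ and $b=(\delta,1,18)$. The supports $1,3,13,23,123$ are of kind (b). At $\delta=0$,
$$
x_{12}(t)=\frac{(1,t)}{(t-1)(t-2)},\qquad
x_{23}(t)=\frac{(t-10,\ 18t-498)}{(t-40)(t-63)},
$$
$$
x_{123}(t)=\frac{(19t-508,\ t^2-10t-1272,\ 18t^2-498t+1272)}{\chi_M(t)} .
$$
The numerators of $\rho_{12}$, $\rho_{23}$ and $\rho_{123}$ are $1-17t$, $t-328$ and $(t-116)(t-193)$. At all four zeros the vectors and slacks are positive. Hence $h=(2,2,1)+(0,2,2)=(2,4,3)$.

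This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

By Proposition~\ref{prop:reg} and Theorem~\ref{thm:main}, the matrices of order four with $23$ distinct regular Pareto eigenvalues form an open set, which the aggregate profile divides into exactly sixteen nonempty open parts. In each of these matrices, between one and three singletons produce a value. The full support produces at least three values, and some triple produces at most two.

We have not determined the counts on the individual supports within each aggregate profile. Nor have we decided whether a full-capacity matrix with an irregular value can have a profile outside the list. Such matrices could only form a nowhere dense set.

\begin{thebibliography}{10}
\bibitem{A3} S.~Adly, Support profiles of full-capacity Pareto spectra of order three, arXiv:2607.23320, 2026.
\bibitem{A4} S.~Adly, The maximum number of Pareto eigenvalues of a real matrix of order four is 23, arXiv:2607.29580, 2026.
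\bibitem{AR} S.~Adly and H.~Rammal, A new method for solving Pareto eigenvalue complementarity problems, \emph{Comput. Optim. Appl.} 55 (2013).
\bibitem{AS} S.~Adly and A.~Seeger, A nonsmooth algorithm for cone-constrained eigenvalue problems, \emph{Comput. Optim. Appl.} 49 (2011).
\bibitem{BS20} J.-B.~Baillon and A.~Seeger, New results on Pareto spectra, \emph{Linear Algebra Appl.} 588 (2020).
\bibitem{BS21} J.-B.~Baillon and A.~Seeger, On the maximal number of Pareto eigenvalues in a matrix of given order, \emph{Linear Multilinear Algebra} 69 (2021).
\bibitem{K} Kielstra, doctoral thesis, 2023, Definition~3.5.1, as cited in \cite{A4}.
\bibitem{PS} A.~Pinto da Costa and A.~Seeger, Cone-constrained eigenvalue problems: theory and algorithms, \emph{Comput. Optim. Appl.} 45 (2010).
\bibitem{Seeger} A.~Seeger, Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions, \emph{Linear Algebra Appl.} 292 (1999).
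\bibitem{SV} A.~Seeger and J.~Vicente-P\'erez, On cardinality of Pareto spectra, \emph{Electron. J. Linear Algebra} 22 (2011), 758--766.
\end{thebibliography}

\end{document}
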